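\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\e{\mathbf{e}_0}
\def\E{\mathcal{E}}

\begin{document}

\title{Every sum of squares is a slice of a Christoffel polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's disintegration writes the Christoffel function of a measure on $\R^n\times\R^p$ as the Christoffel function of the marginal times that of a linear functional in $p$ variables. We ask which functionals occur, and how large $n$ has to be. In every degree $t\geq2$, every normalized functional with positive definite moment matrix occurs, for a measure with a smooth positive density on a cube. The least total dimension $n+p$ in which they all occur is $\max\{p,\,p^{2t/(t+1)}/t\}$, up to absolute constants. For fixed $t$, and up to a logarithmic factor, the same dimension is needed to reach more than an exponentially small fraction of the cone of sums of squares.
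\end{abstract}
\maketitle

\section{Introduction}

Let $\mu$ be a measure on $\R^n\times\R^p$ with marginal $\phi$ on $\R^n$. Lasserre \cite{Las} proved that its Christoffel function (CF) of degree $t$ factors as
\begin{equation}\label{dis}
\Lambda^\mu_t(\x,\y)=\Lambda^\phi_t(\x)\cdot\Lambda^{\nu_{\x,t}}_t(\y),
\end{equation}
where $\nu_{\x,t}$ is a linear functional on $\R[\y]_{2t}$ with positive definite moment matrix. We call $\nu_{\x,t}$ the \emph{conditional factor}. Its existence rests on a single property of the slice $\y\mapsto1/\Lambda^\mu_t(\x,\y)$ of the Christoffel polynomial $1/\Lambda^\mu_t$: it lies in the interior of the cone of sums of squares (SOS). Since the slice comes from a measure, one might expect it to be a rather special SOS, and it is conjectured in \cite{Las} that $\nu_{\x,t}$ has a representing measure. This note treats the inverse problem:
\begin{quote}
\emph{Which functionals are conditional factors, and how many conditioning variables does it take to obtain them?}
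\end{quote}

\paragraph{Contribution} Let $t\geq2$. Call a linear functional $\nu$ on $\R[\y]_{2t}$ a \emph{pseudo-probability} if $\nu(1)=1$ and its moment matrix is positive definite.

(i) For $n$ large enough, every pseudo-probability is the conditional factor $\nu_{0,t}$ of a probability measure with a smooth positive density on $[-1,1]^{n+p}$ (Corollary \ref{cor}). In particular the slices of Christoffel polynomials of measures fill the interior of the SOS cone. One can even prescribe the whole Christoffel--Darboux kernel on the slice (Theorem \ref{th-real}).

(ii) Let $d(p,t)$ be the least total dimension $n+p$ in which every pseudo-probability is a conditional factor. Our main result (Theorem \ref{th-dim}) is that for all $p\geq1$ and $t\geq2$,
\begin{equation}\label{main}
\frac{\omega(p,t)}{50}\ \leq\ d(p,t)\ \leq\ 140\,\omega(p,t),\qquad
\omega(p,t):=\max\Bigl\{p,\ \frac{p^{2t/(t+1)}}{t}\Bigr\}.
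\end{equation}
So the number of conditioning variables has order $p^{4/3}$ for quartic SOS and $p^{3/2}$ for sextic SOS, while for fixed $p$ it stays bounded as the degree grows. The lower bound cannot be seen by comparing numbers of moments, because the reachable polynomials contain an open set already for $n=0$.

(iii) The difficulty is not confined to exceptional polynomials. For fixed $t$ there is $c_t>0$ such that, when $n+p\leq c_t(p^{2t}/\log p)^{1/(t+1)}$, the slices occupy a fraction at most $\exp(-c_tp^{2t})$ of a base of the SOS cone (Theorem \ref{th-vol}).

\smallskip
We know of no earlier treatment of this inverse problem. The closest work is \cite{Las}, which obtains every interior SOS as the Christoffel polynomial of a linear functional, using a theorem of Nesterov \cite{Nes}. The factorization is written out for bivariate product measures in \cite{LS}, and inverse moment matrices with prescribed zeros are studied in \cite{HLP}. Putinar and Vasilescu \cite{PV} also add variables to a moment problem, but with the aim of recognizing the functionals that do come from measures. Statement (iii) is in the spirit of Blekherman's volume comparisons \cite{Ble}, which concern different sets.

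\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Throughout, $t\geq2$, $\x\in\R^n$, $\y\in\R^p$ and $d:=n+p$. We write $\R[\y]_t$ for the polynomials of degree at most $t$, $\bv_t(\y)$ for the vector of monomials that spans this space, and $\N^d_t:=\{\alpha\in\N^d:|\alpha|\leq t\}$. Put
\[
r:=\binom{p+t}{t},\qquad N:=\binom{d+t}{t},\qquad D:=\binom{p+2t}{2t}.
\]
A polynomial $q\in\R[\y]_t$ is identified with its coefficient vector in $\R^r$, and $\e$ is the vector of the constant $1$. The principal submatrix of $M$ on an index set $I$ is $M_I$. A \emph{Gram matrix} of $f\in\R[\y]_{2t}$ is a symmetric $G$ with $f=\bv_t^TG\bv_t$. The SOS cone $\Sigma_t$ consists of the $f$ that have a Gram matrix $G\succeq0$, and its interior of those that have a Gram matrix $G\succ0$.

\paragraph{Christoffel function} A linear functional $\nu$ on $\R[\y]_{2t}$ has moment matrix $M_t(\nu):=\nu(\bv_t\bv_t^T)$. When $M_t(\nu)\succ0$, its CF is
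\[
\Lambda^\nu_t(\y):=\bigl(\bv_t(\y)^TM_t(\nu)^{-1}\bv_t(\y)\bigr)^{-1}=\min\{\nu(q^2):q\in\R[\y]_t,\ q(\y)=1\}.
\]
By \cite[Theorem 17.3]{Nes} (see \cite[Lemma 2.3]{Las}), the map $\nu\mapsto1/\Lambda^\nu_t$ is a bijection from $\{\nu:M_t(\nu)\succ0\}$ onto $\mathrm{int}(\Sigma_t)$. It is continuous, hence a homeomorphism by invariance of domain. In particular \eqref{dis} determines $\nu_{\x,t}$ uniquely.

\paragraph{Slices} A positive measure $\mu$ on $\R^n\times\R^p$ is \emph{admissible} if it has finite moments up to order $2t$ and $M_t(\mu)\succ0$. As $\mu$ can be translated, we only consider the slice $\x=0$. Let $G(\mu)$ be the principal submatrix of $M_t(\mu)^{-1}$ indexed by the monomials in $\y$ alone. It is the matrix of the Christoffel--Darboux kernel restricted to the slice. With $Q(\mu):=\Lambda^\phi_t(0)\,G(\mu)$ we have
\begin{equation}\label{slice}
1/\Lambda^\mu_t(0,\cdot)=\bv_t^T\,G(\mu)\,\bv_t,\qquad 1/\Lambda^{\nu_{0,t}}_t=\bv_t^T\,Q(\mu)\,\bv_t.
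\end{equation}
The matrix $Q(\mu)$ does not change when $\mu$ is multiplied by a constant or dilated in $\x$. The set of slices
\[
\mathcal S_n:=\{1/\Lambda^\mu_t(0,\cdot):\mu\text{ admissible on }\R^n\times\R^p\}\subset\mathrm{int}(\Sigma_t)
\]
is stable under multiplication by positive constants. The Schur complement formula gives
\begin{equation}\label{schur}
q^TG(\mu)^{-1}q=\min\Bigl\{\int F^2d\mu:\ F\in\R[\x,\y]_t,\ F(0,\cdot)=q\Bigr\}.
\end{equation}
Taking $q=1$ and restricting to $F\in\R[\x]_t$ yields $\e^TQ(\mu)^{-1}\e\leq1$, that is,
\begin{equation}\label{nec}
Q(\mu)\succeq\e\e^T.
\end{equation}

\subsection{A specific family of measures}
The next lemma allows us to restrict the minimization in \eqref{schur} to a chosen set of monomials. It uses the familiar link between orders of magnitude of moments and convex functions of the exponent, which is developed systematically in \cite{BRSVY}.

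\begin{lemma}\label{freeze}
Let $\E$ be a nonempty proper subset of $\N^d_t$ such that $P:=\mathrm{conv}(\E)+(\{0\}\times\R^p_+)$ satisfies $P\cap\N^d_t=\E$. There are absolutely continuous admissible measures $\eta_\varepsilon$, $0<\varepsilon<1$, with compact supports in $\R^n\times[-1,1]^p$, such that for every $I\subset\N^d_t$,
\[
\lim_{\varepsilon\to0}\ \bigl((M+M_t(\eta_\varepsilon))_I\bigr)^{-1}=(M_{I\cap\E})^{-1}\oplus0,
\]
uniformly on compact sets of matrices $M\succeq0$ with $M_\E\succ0$.
\end{lemma}

\begin{proof}
Let $\gamma\in\N^d_t\setminus\E$. As $P$ is closed and convex, some affine function $a(\alpha)=a_0+\sum_ia_i\alpha_i$ is positive on $P$ and negative at $\gamma$. Necessarily $a_i\geq0$ for the $\y$-coordinates. Consider $\varepsilon^{2a_0}$ times the uniform probability on the box $\prod_i[-\varepsilon^{a_i},\varepsilon^{a_i}]$. Its moment matrix is
\[
\mathrm{diag}(\varepsilon^{a(\alpha)})\,M_0\,\mathrm{diag}(\varepsilon^{a(\alpha)}),
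\]
where $M_0\succ0$ is the moment matrix of the uniform probability on $[-1,1]^d$. Let $\eta_\varepsilon$ be the sum of these measures over all $\gamma$. If $c$ and $C$ are the extreme eigenvalues of $M_0$, then $c\Delta_\varepsilon\preceq M_t(\eta_\varepsilon)\preceq C\Delta_\varepsilon$. Here $\Delta_\varepsilon$ is diagonal, with positive entries that tend to $0$ on $\E$ and to $\infty$ off $\E$.

Split $S:=(M+c\Delta_\varepsilon)_I$ into blocks indexed by $I\cap\E$ and $I\setminus\E$. Uniformly in $M$, we have $S_{11}\to M_{I\cap\E}\succ0$ and $S_{22}^{-1}\to0$, while $S_{12}$ is bounded. Block inversion gives $S^{-1}\to(M_{I\cap\E})^{-1}\oplus0$. The same holds with $C$ in place of $c$, and the matrix in the statement lies between the two inverses.
\end{proof}

\subsection{Sums of squares with a unique Gram matrix}
Both bounds in \eqref{main} are built on the following space of forms in $(\bu,\z)\in\R^m\times\R^m$:
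\[
W_m:=\Bigl\{\sum_{k=1}^mu_kR_k(\z):\ R_k\text{ homogeneous of degree }t-1\Bigr\}.
\]
Its dimension is
\begin{equation}\label{bm}
b(m):=m\binom{m+t-2}{t-1}\ \geq\ \binom{m+t-1}{t}\ \geq\ \frac{m^t}{t!}.
\end{equation}

\begin{lemma}\label{marker}
Let $\E$ be a finite set of exponents and $J$ a set of coordinates such that $\sum_{j\in J}\alpha_j\leq1$ for all $\alpha\in\E$. If $\gamma\in\mathrm{conv}(\E)$ and $\gamma_J:=(\gamma_j)_{j\in J}$ is integral, then $\gamma$ is a convex combination of the $\alpha\in\E$ with $\alpha_J=\gamma_J$.
\end{lemma}

\begin{proof}
All the $\alpha_J$ lie in the simplex spanned by $0$ and the unit vectors, and every lattice point of this simplex is an extreme point.
\end{proof}

We next exhibit a large face of $\Sigma_t$ that is a full cone of positive semidefinite matrices. For the general relation between Gram matrices and linear independence of products, see \cite{Sch}.

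\begin{lemma}\label{face}
Let $p\geq4$ and $a:=\lfloor p/4\rfloor$. There is a subspace $U\subset\R[\y]_t$ of dimension $b(a)$ such that every sum of squares of elements of $U$ has exactly one Gram matrix $G\succeq0$.
\end{lemma}

\begin{proof}
Choose four disjoint groups $\bu',\z',\bu'',\z''$ of $a$ variables among the $\y$. For $F\in W_a$ write $F':=F(\bu',\z')$ and $F'':=F(\bu'',\z'')$, and let $U:=\{F'-F'':F\in W_a\}$. Let $\E$ be the set of exponents that occur in $U$. By Lemma \ref{marker}, with $J$ the coordinates of $\bu'$ and $\bu''$, every lattice point of $\mathrm{conv}(\E)$ belongs to $\E$.

Let $f$ be a sum of squares of elements of $U$, and let $G=\sum_jh_jh_j^T$ be a Gram matrix of $f$, so that $f=\sum_jh_j^2$. The Newton polytope of $h_j$ is contained in one half of that of $f$ \cite[Theorem 1]{Rez}, hence in $\mathrm{conv}(\E)$. Thus $h_j=F'+H''$ with $F,H\in W_a$. Since $f$ vanishes where $(\bu',\z')=(\bu'',\z'')$, so does $h_j$. Therefore $H=-F$ and $h_j\in U$.

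Given a basis $(F_i)$ of $W_a$, the matrix $G$ is thus described by a symmetric matrix $S$ with $f=\sum_{i,l}S_{il}(F_i'-F_i'')(F_l'-F_l'')$. The part of $f$ that has degree one in both $\bu'$ and $\bu''$ is $-2\sum_{i,l}S_{il}F_i'F_l''$. The products $F_i'F_l''$ are linearly independent, so $f$ determines $S$.
\end{proof}

\subsection{Measures with few atoms}
We use the sparsification theorem of Batson, Spielman and Srivastava \cite[Theorem 3.1]{BSS} in the following form. If a finite sum $\sum_ia_ia_i^T$ is the identity of $\R^N$, then there are $s_i\geq0$, at most $4N$ of them nonzero, such that the eigenvalues of $\sum_is_ia_ia_i^T$ lie in $[1,9]$. This tool has been applied to cones of polynomials before, for instance in \cite{Erg}.

\begin{lemma}\label{sparse}
For every admissible $\mu$ there is an admissible $\mu'$, supported on at most $4N$ points, such that $G(\mu')\preceq G(\mu)\preceq9\,G(\mu')$.
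\end{lemma}

\begin{proof}
By the Richter--Tchakaloff theorem \cite[Theorem 1.24]{Schm}, $M_t(\mu)$ is the moment matrix of a finitely supported measure. In a basis that is orthonormal for $\mu$, the sparsification theorem gives $\mu'$ with $M_t(\mu)\preceq M_t(\mu')\preceq9M_t(\mu)$. Now invert and take principal submatrices.
\end{proof}

\section{Main result}

We first show that, apart from its boundary case, \eqref{nec} is the only constraint on $Q(\mu)$.

\begin{theorem}\label{th-real}
Let $m$ satisfy $m\,b(m)\geq2r^2$, and let $n\geq6m+1$. For every symmetric $r\times r$ matrix $Q_0\succ\e\e^T$ there is a probability measure $\mu$ on $[-1,1]^{n+p}$, with density $\exp(g)$ for some $g\in\R[\x,\y]_{2t}$, such that $Q(\mu)=Q_0$.
\end{theorem}

To see the mechanism, suppose that only polynomials $F=q(\y)+\sum_{k\leq r}\rho_ku_k$ competed in \eqref{schur}. Heavy atoms could then force $\rho_k=q(\y_k)$ at interpolation nodes $\y_k$. After that, every linear form in $q$ would be the value of $F$ at some point, and $r$ further atoms would produce any positive definite quadratic form. This costs $r$ variables. To save variables, we store the values of $q$ in the coefficients of forms from $W_m$ and add them up $m$ at a time.

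\begin{proof}
\emph{Step 1: the monomials.} Among the variables $\x$ choose six disjoint groups $\bu^j,\z^j$ ($j=0,1,2$) of $m$ variables each, and one more variable $w$. Let $E$ be the space of polynomials
\begin{equation}\label{E}
F=q(\y)+\sum_{j=0}^2\sum_{k=1}^mu^j_kR^j_k(\z^j)+\theta\,w\,(z^0_1)^{t-2}y_1,
\end{equation}
where $q\in\R[\y]_t$, the $R^j_k$ are homogeneous of degree $t-1$, and $\theta\in\R$. It is spanned by monomials, whose exponents form a set $\E$.

This set satisfies the hypothesis of Lemma \ref{freeze}. Indeed, let $\alpha=\gamma+\delta\in\N^d_t$ with $\gamma\in\mathrm{conv}(\E)$ and $\delta\in\{0\}\times\R^p_+$. Apply Lemma \ref{marker} with $J$ the coordinates of $\bu^0,\bu^1,\bu^2,w$. If $\gamma_J=0$, then $\alpha$ involves $\y$ only, so $\alpha\in\E$. Otherwise $\gamma$ is a convex combination of exponents of degree exactly $t$, which forces $\delta=0$. Then $\alpha$ is the exponent either of the last monomial in \eqref{E}, or of $u^j_k$ times a monomial of degree $t-1$ in $\z^j$. Again $\alpha\in\E$.

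\emph{Step 2: registers.} Let $A:=b(m)/m$, and fix points $\z_1,\ldots,\z_A\in\R^m$ that are unisolvent for forms of degree $t-1$. We call the numbers $R^j_k(\z_a)$ the \emph{registers} of $F$. Together with $q$ and $\theta$ they are linear coordinates on $E$. The $b(m)$ registers with a given $j$ form \emph{bank} $j$, and the $m$ registers with given $j$ and $a$ form a \emph{block}.

Suppose that $\y\in[-1,1]^p$ and that, for $j=0,1,2$, $\ell_j$ is a linear combination of the registers of one block $a_j$ of bank $j$. Then
\begin{equation}\label{eval}
F\mapsto q(\y)+\ell_0+\ell_1+\ell_2
\end{equation}
is evaluation at a point of $\R^n\times[-1,1]^p$. Namely, take $\z^j=\z_{a_j}$, let $\bu^j$ be the coefficient vector of $\ell_j$, and set the other $\x$-variables to zero.

Put $h:=\lceil r/m\rceil$. Then $b(m)\geq rh$. This is clear if $m\geq r$, and otherwise it follows from $h\leq2r/m$ and the hypothesis. In particular $A\geq h$. Partition $\{1,\ldots,r\}$ into sets $I_1,\ldots,I_h$ of size at most $m$, and select distinct registers as follows:
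\begin{itemize}
\item $\rho_k$, for $k\in I_a$, in block $a$ of bank $0$;
\item $\sigma_{i,a}$, for $1\leq i\leq r$ and $1\leq a\leq h$, in bank $1$ if $a$ is odd and in bank $2$ if $a$ is even.
\end{itemize}
Set $\sigma_{i,0}:=0$.

\emph{Step 3: an atomic measure.} Fix points $\y_1,\ldots,\y_r\in[-1,1]^p$ that are unisolvent for $\R[\y]_t$. For $Q\succ\e\e^T$ there are unique numbers $c_{ik}$, continuous in $Q$, such that
\[
(Q^{-1/2}q)_i=(h+1)\,q(0)+\sum_{k=1}^rc_{ik}\,q(\y_k),\qquad\forall q\in\R[\y]_t.
\]
We attach one linear form on $E$ to each register:
\begin{align*}
\xi_k&:=q(\y_k)-\rho_k,\\
\xi_{i,a}&:=q(0)+\sum_{k\in I_a}c_{ik}\rho_k+\sigma_{i,a-1}-\sigma_{i,a},\\
\xi_\pi&:=q(0)-\pi\qquad\text{for each remaining register }\pi.
\end{align*}
Let $\xi$ be the vector of all these forms. Define also
\[
o_i:=q(0)+\sigma_{i,h}\quad(1\leq i\leq r),\qquad\zeta:=q(1,0,\ldots,0)+\theta.
\]
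The components of $\xi$ and $o$ are of type \eqref{eval}, so they are evaluations at points that depend continuously on $Q$. The form $\zeta$ is evaluation at the point with $w=z^0_1=y_1=1$ and all other coordinates zero.

Given $q$ and $\xi$, the registers can be solved for one after the other. Hence $(q,\xi,\zeta)$ are linear coordinates on $E$. Summing $\xi_{i,a}$ over $a$ gives
\[
o_i=(Q^{-1/2}q)_i-\sum_kc_{ik}\,\xi_k-\sum_a\xi_{i,a},
\]
which we write as $o=Q^{-1/2}q+B\xi$, with $B$ continuous in $Q$.

For $\tau>0$, let $\psi_{Q,\tau}$ be the measure that puts mass $\tau$ at the point of each component of $\xi$, mass $1$ at the point of each $o_i$, and mass $\kappa:=1-\e^TQ^{-1}\e>0$ at the point of $\zeta$. Then
\begin{equation}\label{form}
\int F^2d\psi_{Q,\tau}=\tau\|\xi\|^2+\|Q^{-1/2}q+B\xi\|^2+\kappa\,\zeta^2,\qquad\forall F\in E.
\end{equation}
This form is positive definite on $E$. Its minimum for fixed $q$ is $q^TG_\tau^{-1}q$, where
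\[
G_\tau:=Q+\tau^{-1}Q^{1/2}BB^TQ^{1/2}.
\]
The $F\in E$ that do not depend on $\y$ and have constant term $1$ are those with $q=1$, $\zeta=1$ and $\xi$ arbitrary. The minimum of \eqref{form} over them is $\e^TG_\tau^{-1}\e+\kappa$.

\emph{Step 4: reaching $Q_0$ exactly.} Let $\mathcal Q$ be a closed ball of symmetric matrices, with center $Q_0$ and radius $\delta_0>0$, contained in $\{Q\succ\e\e^T\}$. Apply Lemma \ref{freeze} to $M=M_t(\psi_{Q,\tau})$, first with $I=\N^d_t$ and then with $I$ the exponents of the monomials in $\x$ alone. By the two minima just computed and the Schur complement formula,
\[
\lim_{\varepsilon\to0}Q(\psi_{Q,\tau}+\eta_\varepsilon)=\bigl(\e^TG_\tau^{-1}\e+\kappa\bigr)\,G_\tau
\]
for each $\tau$, uniformly in $Q\in\mathcal Q$. As $\tau\to\infty$, the right-hand side tends to $Q$ uniformly on $\mathcal Q$.

So we may fix $\tau$, and then $\varepsilon$, such that the continuous map $\Phi(Q):=Q(\psi_{Q,\tau}+\eta_\varepsilon)$ satisfies $\|\Phi(Q)-Q\|\leq\delta_0$ on $\mathcal Q$. The map $Q\mapsto Q_0+Q-\Phi(Q)$ sends $\mathcal Q$ into itself and has a fixed point by Brouwer's theorem. At this point $\Phi(Q)=Q_0$. After a dilation in $\x$ and a normalization, we obtain a probability measure $\mu_0$ on $[-1,1]^d$ with $Q(\mu_0)=Q_0$ and with a nonzero absolutely continuous part.

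\emph{Step 5: the density.} The smooth convex function
\[
g\mapsto\int_{[-1,1]^d}\exp(g)\,d\x\,d\y-\int g\,d\mu_0,\qquad g\in\R[\x,\y]_{2t},
\]
tends to $+\infty$ along the ray through any $g\neq0$. Indeed, if $g$ is positive somewhere on the cube then the first term grows exponentially, and otherwise $\int g\,d\mu_0<0$. Hence it has a minimizer $g$. The gradient vanishes there, which says that the density $\exp(g)$ has the same moments as $\mu_0$ up to order $2t$.
\end{proof}

\begin{corollary}\label{cor}
With $n$ as in Theorem \ref{th-real}, every pseudo-probability $\nu$ on $\R[\y]_{2t}$ is the conditional factor $\nu_{0,t}$ of a probability measure with a smooth positive density on $[-1,1]^{n+p}$. Consequently $\mathcal S_n=\mathrm{int}(\Sigma_t)$.
\end{corollary}

\begin{proof}
Let $M:=M_t(\nu)$. As $\e^TM\e=1$, the matrix $M^{-1}-\e\e^T$ is positive semidefinite, and its kernel is spanned by $M\e=\nu(\bv_t)$. Index the coordinates of $a\in\R^r$ by monomials, and let $Z$ be the symmetric matrix of the quadratic form $a\mapsto a_1a_{y_1^2}-(a_{y_1})^2$. Then
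\[
\bv_t^TZ\bv_t=0,\qquad(M\e)^TZ(M\e)=\nu(y_1^2)-\nu(y_1)^2>0.
\]
So for small $\delta>0$, the matrix $Q_0:=M^{-1}+\delta Z$ is a Gram matrix of $1/\Lambda^\nu_t$ with $Q_0\succ\e\e^T$. Theorem \ref{th-real} and \eqref{slice} give $\mu$ with $\Lambda^{\nu_{0,t}}_t=\Lambda^\nu_t$, whence $\nu_{0,t}=\nu$. Finally, every element of $\mathrm{int}(\Sigma_t)$ is a positive multiple of $1/\Lambda^\nu_t$ for some pseudo-probability $\nu$.
\end{proof}

\paragraph{The number of variables} Let $d(p,t)$ be the least $n+p$, with $n\geq0$, such that every pseudo-probability on $\R[\y]_{2t}$ is the conditional factor $\nu_{0,t}$ of an admissible measure on $\R^n\times\R^p$. The construction above turns out to be optimal up to a constant.

\begin{theorem}\label{th-dim}
Let $p\geq1$, $t\geq2$ and $\omega:=\max\{p,\,p^{2t/(t+1)}/t\}$. Then
\[
\omega/50\ \leq\ d(p,t)\ \leq\ 140\,\omega.
\]
Moreover, $n+p\geq\omega/50$ as soon as $\mathcal S_n$ is dense in $\Sigma_t$.
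\end{theorem}

\begin{proof}
Write $\omega_0:=p^{2t/(t+1)}/t$, so that $\omega_0^{t+1}=p^{2t}/t^{t+1}$ and $\omega_0\leq p^2/t$.

\emph{Upper bound.} Let $m:=\lceil22\,\omega\rceil$. Then $6m+1+p\leq140\,\omega$. By Corollary \ref{cor} and \eqref{bm}, it suffices to prove
\begin{equation}\label{num}
m\binom{m+t-1}{t}\geq2\binom{p+t}{t}^2.
\end{equation}
Suppose first that $1\leq t\leq p$. The left side is at least $m^{t+1}/t!$ and the right side is at most $2(2p)^{2t}/t!^2$. Using $(t+1)!\geq(t/\mathrm e)^{t+1}$ and $2(t+1)\leq2^{t+1}$, we get
\[
\frac{2(2p)^{2t}}{t!}\leq2(t+1)\,4^t(\mathrm e\,\omega_0)^{t+1}\leq(8\mathrm e\,\omega_0)^{t+1}\leq m^{t+1}.
\]
So in this range \eqref{num} holds for any $m\geq22\,\omega_0$.

Now let $t>p$. Since $m\geq22p$, the first case gives \eqref{num} in degree $p$. Raising the degree from $j-1$ to $j>p$ multiplies the left side by $1+(m-1)/j$, and the right side by $(1+p/j)^2\leq1+3p/j$. Hence \eqref{num} persists up to degree $t$.

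\emph{Lower bound.} If every pseudo-probability is a conditional factor, then $\mathcal S_n=\mathrm{int}(\Sigma_t)$. So it is enough to prove the last assertion. As $d\geq p$, we may assume $\omega_0>50p$. Then $p>50t\geq100$.

Let $\mathcal G$ be the set of matrices $G(\mu')$ with $\mu'$ admissible and supported on at most $4N$ points. These matrices are rational functions of the positions and masses. Therefore $\mathcal G$ and its closure $\overline{\mathcal G}$ are semialgebraic of dimension at most $4N(d+1)$; see \cite[\S2.8]{BCR}.

Let $U$ be as in Lemma \ref{face}, let $k:=\dim U$, and let $U'\subset U$ be any subspace of dimension $\lfloor k/2\rfloor$. Let $f$ be the sum of the squares of a basis of $U'$. Its unique Gram matrix $G\succeq0$ has range $U'$. By density there are admissible $\mu_j$ with $\bv_t^TG(\mu_j)\bv_t\to f$. Integration over $[-1,1]^p$ shows that the matrices $G(\mu_j)\succ0$ are bounded, so by uniqueness $G(\mu_j)\to G$.

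Take $\mu_j'$ from Lemma \ref{sparse}. A subsequence of $G(\mu_j')$ converges to some $G'\in\overline{\mathcal G}$ with $G'\preceq G\preceq9G'$, and so $G'$ also has range $U'$. Thus the image of $\overline{\mathcal G}$ under the semialgebraic map that sends a matrix to the orthogonal projection onto its range contains the Grassmannian of all such $U'$. Comparing dimensions,
\begin{equation}\label{count}
4N(d+1)\geq\lfloor k^2/4\rfloor.
\end{equation}
Here $\lfloor k^2/4\rfloor\geq k^2/5$, and $k\geq(p/5)^t/t!$ by \eqref{bm}. Since $t\leq d$, we also have $N(d+1)\leq(2d)^{t+1}/t!$. Hence \eqref{count} gives
\[
(2d)^{t+1}\geq\frac{p^{2t}}{20\cdot25^t\,t!}\geq\Bigl(\frac{\omega_0}{25}\Bigr)^{t+1},
\]
that is, $d\geq\omega_0/50$.
\end{proof}

\subsection{Discussion}
The lower bound was obtained from special points on the boundary of $\Sigma_t$, so one may wonder whether a typical SOS needs far fewer variables. It does not. Let $\lambda(f):=\int_{[-1,1]^p}f\,d\y$, and let $\mathcal B:=\{f\in\Sigma_t:\lambda(f)=1\}$, a convex body of dimension $D-1$. We write $\mathrm{vol}$ for outer Lebesgue measure in the hyperplane $\{\lambda=1\}$.

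The proof follows Warren's method of counting sign patterns \cite{War}. We use the fact that $s$ real polynomials of degree at most $\delta$ in $\ell\geq2$ variables realize at most $(50\,\delta s)^\ell$ sign vectors in $\{-1,0,1\}^s$. This follows from the bound $(50\,\delta s/\ell)^\ell$ for $s\geq\ell$ in \cite[Theorem 6.2.1]{Mat}, after repeating polynomials if $s<\ell$.

\begin{theorem}\label{th-vol}
For all $n\geq0$, $p\geq1$ and $t\geq2$,
\begin{equation}\label{vol}
\frac{\mathrm{vol}(\mathcal S_n\cap\mathcal B)}{\mathrm{vol}(\mathcal B)}\leq\bigl(300\,tND^3\bigr)^{4N(d+1)}\Bigl(\frac{17}{18}\Bigr)^{D-1}.
\end{equation}
In particular, for each $t$ there is $c_t>0$ such that this ratio is at most $\exp(-c_tp^{2t})$ whenever $p\geq2$ and $n+p\leq c_t(p^{2t}/\log p)^{1/(t+1)}$.
\end{theorem}

\begin{proof}
Let $\mathcal A\subset\mathcal B$ be the set of slices $f'$ of admissible measures supported on at most $4N$ points, each divided by $\lambda(f')$. Let $f\in\mathcal S_n\cap\mathcal B$. Lemma \ref{sparse} gives such a slice $f'$ with $f-f'\in\Sigma_t$ and $9f'-f\in\Sigma_t$. Then $\lambda(f')\geq1/9$, and so $f-f'/(9\lambda(f'))\in\Sigma_t$. Hence
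\begin{equation}\label{incl}
\mathcal S_n\cap\mathcal B\subset\tfrac19\,\mathcal A+\tfrac89\,\mathcal B.
\end{equation}

By John's ellipsoid theorem, the hyperplane $\{\lambda=1\}$ has affine coordinates in which
\[
[-1,1]^{D-1}\subset\mathcal B\subset[-D^2,D^2]^{D-1}.
\]
Cut the larger cube into unit cubes by at most $2D^3$ hyperplanes. Each of them is the zero set, within $\{\lambda=1\}$, of a linear form $\chi$ on $\R[\y]_{2t}$.

Let $f'$ be the slice of an admissible $\mu'$ supported on at most $4N$ points. The sign of $\chi(f'/\lambda(f'))$ is that of $\det M_t(\mu')\cdot\chi(f')$. By Cramer's rule, the latter is a polynomial of degree at most $(2t+1)(N-1)\leq3tN$ in the $4N(d+1)$ coordinates and masses of the atoms. Points with the same sign vector lie in one closed unit cube. So $\mathcal A$ is covered by at most $(300\,tND^3)^{4N(d+1)}$ unit cubes, each contained in a translate of $\frac12\mathcal B$. By \eqref{incl} and convexity, $\mathcal S_n\cap\mathcal B$ is covered by as many translates of $\frac{17}{18}\mathcal B$. This proves \eqref{vol}.

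Finally, fix $t$ and let $d\leq c\,(p^{2t}/\log p)^{1/(t+1)}$ with $c\leq1$. The logarithm of the first factor in \eqref{vol} is $O_t(d^{t+1}\log p)=O_t(c^{t+1}p^{2t})$, whereas $D-1\geq p^{2t}/(2t)!$. Taking $c$ small enough gives the last assertion.
\end{proof}

\paragraph{Representing measures} Suppose that $p\geq2$ and $t\geq3$, or that $p\geq3$ and $t\geq2$. By Hilbert's theorem some nonnegative $f\in\R[\y]_{2t}$ is not an SOS. Separating $f$ from $\Sigma_t$, adding a small multiple of $\lambda$ and normalizing, we get a pseudo-probability $\nu$ with $\nu(f)<0$. For the measure given by Corollary \ref{cor}, continuity yields $\nu_{\x,t}(f)<0$ for all $\x$ near $0$. So the representing measure conjectured in \cite{Las} fails to exist on an open set of points $\x$, although $\mu$ has a smooth positive density on a cube.

\paragraph{Large degree} For $t\geq p$ we have $\omega=p$, and Theorem \ref{th-real} prescribes the whole kernel with $n=132p+1$. For kernels this is the right order of $n$ itself when $t$ is large. Indeed, the rational map from moments to $Q(\mu)$ can cover an open set only if $\binom{n+p+2t}{2t}\geq r(r+1)/2$. For fixed $p$ and large $t$ this forces $n\geq p$.

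\section{Conclusion}
In a fixed degree, any pseudo-probability can be the conditional factor of a measure. So the linear functionals in \eqref{dis} cannot be replaced by measures in general, and the interior of the SOS cone is exactly the set of slices of Christoffel polynomials of measures. The dimension in which this happens is given by \eqref{main}. Its exponent reflects a balance between the roughly $dN$ coordinates of the atoms of a sparse measure and the roughly $r^2$ parameters of a subspace of $\R[\y]_t$.

Three points are left open. When $t\geq p$, Theorem \ref{th-dim} gives the order of $n+p$ but no lower bound on $n$, and we do not know whether a single conditioning variable suffices for $p=2$. We also do not know whether the logarithm in Theorem \ref{th-vol} can be removed. Lastly, our densities depend on $t$ and we have no bound on the ratio of their maximum to their minimum. It would be interesting to know which conditional factors remain when that ratio is bounded.

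\end{document}
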